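\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\EE}{\mathbb E}
\renewcommand{\Pr}{\mathbb P}
\newcommand{\HS}{\mathcal H}
\newcommand{\D}{\mathcal D}
\newcommand{\fD}{\mathfrak D}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cU}{\mathcal U}
\newcommand{\bu}{\mathbf u}
\newcommand{\PM}{\mathcal M_1}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{On the price of an oracle prior in PAC-Bayes bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The best PAC-Bayes prior for a learning algorithm depends on the unknown data
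distribution. Dziugaite et al.\ (2021) proposed to estimate this oracle prior
from independent ``ghost'' data. We determine how much ghost data that takes.
Suppose that, for every distribution, some prior attains complexity $K$ on $n$
examples, except with probability $\delta$. Up to factors polynomial in $n$, the
worst-case number of ghost examples needed to learn an equally good prior is
$e^K$ when $\delta\gg1/n$, and
\[
\exp\ \max_{t\in\{2,3,\dots\}}\Big\{\frac Kt-\frac{\log(1/\delta)}{t(t-1)}\Big\}
\]
when $\delta\ll1/n$. The upper bounds hold for every algorithm, do not depend on
dimension, and add only $\log K+O(1)$ to the complexity. The lower bounds apply to
learning any nonvacuous prior. So an oracle can be worth exponentially many
examples, but polynomially many always replace it once $\log(1/\delta)$ is of
order $K^2/\log n$. The same exponent is the exact cost of turning a
low-information learner into a differentially private one.
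\end{abstract}
\maketitle

\section{INTRODUCTION}

A PAC-Bayes bound (McAllester, 1999) charges a learning algorithm for the
divergence between its posterior $Q(S)$ and a prior. The prior that minimizes this
charge in expectation is the oracle prior $\EE[Q(S)]$ (Langford and Blum, 2003),
which depends on the data distribution. Dziugaite, Hsu, Gharbieh, Arpino, and Roy
(2021) showed that it can be better still to condition the oracle on a prefix of
the training sample, and to estimate the risk on the remaining examples.

Neither oracle is available to the learner, and there are two established
responses. The first is \emph{localization}: leave the prior unknown, and prove a
bound on the divergence that is valid for all distributions (Catoni, 2007; Lever
et al., 2010; Rivasplata et al., 2018). The second is to \emph{learn} a prior
(Ambroladze et al., 2007; Dziugaite and Roy, 2018). In this spirit, Dziugaite et
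al.\ (2021) suggest that extra data should be able to stand in for knowledge of
the distribution. They rerun the algorithm with the same prefix and an independent
ghost sample, and so estimate the best Gaussian prior.

Can data always stand in for the oracle? Given a localized bound, how many ghost
examples are needed to learn a prior that achieves it? This number measures what
knowledge of the distribution is worth in a PAC-Bayes analysis.

We determine this number up to polynomial factors. Suppose a localized bound has
complexity $K$ and fails with probability $\delta$. Let $N^*$ be the number of
ghost examples needed, in the worst case over algorithms, to match the bound up
to a small constant error. Theorems~\ref{upper} and~\ref{lower} show that, for
$1\le K\le n/8$ and prefixes of length at most $n/2$,
\begin{equation}\label{law}
\log(N^*+n)=O(\log n)+
\begin{cases}
K,& C/n\le\delta\le c,\\[3pt]
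\Phi(K,\delta):=\displaystyle\max_{t\in\{2,3,\dots\}}
\Big\{\frac Kt-\frac{\log(1/\delta)}{t(t-1)}\Big\},&\delta\le c/n.
\end{cases}
\end{equation}
The price of the oracle is therefore set by the \emph{confidence} of the bound.
As $\delta$ falls past $1/n$, the exponent jumps from $K$ to about $K/2$. It then
decreases, piecewise linearly in $\log(1/\delta)$, and is eventually close to
$K^2/(4\log(1/\delta))$. Dziugaite et al.\ (2021) optimize the expected divergence
and leave its tails to future work. By \eqref{law}, the tails decide whether the
oracle can be learned.

The upper bound $e^K$ is what one gets by averaging the posteriors of many ghost
runs. It is a version of soft covering (Han and Verd\'u, 1993; see also Chatterjee
and Diaconis, 2018), and we know of no better general bound in earlier work. Our
contributions are the upper bound $e^{\Phi}$ and both lower bounds. The upper
bound exploits the validity of the localized bound on distributions other than the
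true one, namely on mixtures of several explanations of the ghost sample. The
lower bounds differ in kind from those of Bassily et al.\ (2018) and Livni and
Moran (2020), who give problems on which the complexity term is large. In our
problems it is small for every distribution, and the obstacle is finding the
prior.

The result also bears on algorithmic stability. Low mutual information and
differential privacy allow the same binary concept classes to be learned (see
Moran et al., 2023), but this equivalence is qualitative. Bun et al.\ (2023) give
a sample-efficient conversion to privacy when the information $K$ is below a
constant. For algorithms whose output falls in a distribution-dependent list of
size $e^K$, the general conversions cost a factor polynomial in the list size (Bun
et al., 2020; Hopkins and Moran, 2025). In Section~\ref{privacy} we show that the
optimal cost is again given by \eqref{law}. In particular, at high confidence it
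is polynomial in $n$ and the \emph{logarithm} of the list size.

The proofs are in Appendices~\ref{app:upper}--\ref{app:privacy}.
Appendix~\ref{faq} discusses the scope of the results.

\section{PRELIMINARIES}

Let $Z$ be a finite set of examples; none of our bounds depends on $|Z|$. Let
$\HS$ be a measurable space of hypotheses, with loss
$\ell:\HS\times Z\to[0,1]$. Write $\PM(\cdot)$ for probability measures, and
$L_\D$ and $L_S$ for risk and empirical risk, extended to $\PM(\HS)$ by averaging.
Logarithms are natural, and $c,C$ denote positive universal constants that may
change from line to line.

An algorithm is a kernel $Q:Z^n\to\PM(\HS)$. Let $S\sim\D^n$ and, given $S$, let
$W\sim Q(S)$. Fix $0\le m<n$ and write $S=(X,Y)$, where the prefix $X$ has length
$m$ and $Y$ has length $k=n-m$. The data-dependent oracle prior is
$\EE[Q(S)\mid X]$; for $m=0$ it is the usual oracle. A \emph{ghost sample} is
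$G\sim\D^N$, independent of $(S,W)$. A \emph{prior learner} is a map
$P:Z^m\times Z^N\to\PM(\HS)$. It may depend on $Q$ but not on $\D$.

\begin{theorem}[Linear PAC-Bayes bound; McAllester, 2013, Thm.~2]\label{linear}
Let $\beta,\delta_0\in(0,1)$ and let the prior $P$ be independent of $Y$. With
probability at least $1-\delta_0$, for all $Q\in\PM(\HS)$,
\[
L_\D(Q)\le\frac1\beta L_Y(Q)+\frac{\KL(Q\|P)+\log(1/\delta_0)}{2\beta(1-\beta)k}.
\]
\end{theorem}

A learned prior may miss a negligible part of the posterior and thereby make the
KL term infinite. We do not want to count this as failure. For measures with
densities $q$ and $p$, we therefore use the hockey-stick divergence
\[
\Delta_K(Q\|P)=\sup_{\cB}\{Q(\cB)-e^KP(\cB)\}=\int(q-e^Kp)_+ .
\]
It is the posterior mass that the prior fails to cover at complexity $K$. It is
convex in $P$, and
\begin{equation}\label{sandwich}
\tfrac12\,Q\{q>2e^Kp\}\le\Delta_K(Q\|P)\le Q\{q>e^Kp\}.
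\end{equation}
If $\Delta_K<1$, the normalization of $\min(q,e^Kp)$ has KL divergence at most
$K-\log(1-\Delta_K)$ from $P$. Applying Theorem~\ref{linear} to it gives, on the
same event and for all $Q$ and $K\ge0$,
\begin{equation}\label{smooth}
L_\D(Q)\le\frac1\beta L_Y(Q)+\frac{K+1+\log(1/\delta_0)}{2\beta(1-\beta)k}
+\Delta_K(Q\|P).
\end{equation}
For a learned prior, every term on the right is observable. For $K\ge n$ the bound
is vacuous.

\begin{definition}\label{localized}
Let $K\ge1$ and $\delta\in(0,1)$. The algorithm $Q$ is
\emph{$(K,\delta)$-localized} if, for every $\D\in\PM(Z)$, there is a map
$P_\D:Z^m\to\PM(\HS)$ such that $\EE\,\Delta_K(Q(S)\|P_\D(X))\le\delta$.
\end{definition}

Suppose that, for every $\D$, we have $\KL(Q(S)\|P_\D(X))\le K$ with probability
$1-\delta$. If $Q$ is deterministic, it is then $(K,\delta)$-localized, and by
\eqref{sandwich} the converse holds with $(K+\log2,2\delta)$. If posterior and
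prior are Gaussian with a common covariance, the Gaussian tail bound shows that
$Q$ is $(K+2\sqrt{K\log(1/\delta)},2\delta)$-localized. For $m=0$,
Definition~\ref{localized} is an averaged form of one-way perfect generalization
(Cummings et al., 2016; Bun et al., 2023). It is implied by a bound of $K$ on the
$\delta$-approximate max-information (Dwork et al., 2015).

\section{LEARNING THE ORACLE PRIOR}\label{main}

We start with an example, stated in terms of the ordinary KL term, which shows
that there is a price to pay. The algorithm is a caricature of the practice of
keeping only those features that occur in more than one training example.

\begin{example}\label{example}
Each example is a set of at most $T-1$ features from a finite ordered universe.
The algorithm picks two training examples at random, without replacement. It
returns their first common feature, or $\bot$ if they have none.

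Let $\rho_u$ be the probability under $\D$ that an example contains $u$, so that
$\sum_u\rho_u\le T-1$. Let $P_\D$ give mass $\rho_u/T$ to $u$ and the remaining
mass, at least $1/T$, to $\bot$. Since $\Pr[W=u]\le\rho_u^2$, Jensen's inequality
gives
\begin{equation}\label{moment}
\EE\exp\KL(Q(S)\|P_\D)\le\EE\frac1{P_\D(W)}\le T\sum_u\rho_u+T\le T^2 .
\end{equation}
Thus $I(W;S)\le2\log T$ for every $\D$, and the KL term has an exponential tail,
however large the universe is.

Now let the universe be $\binom{[T]}2\times[V]$, ordered lexicographically. For
each pair $a\in\binom{[T]}2$, draw an independent uniform secret $v_a\in[V]$. Let
$\D$ be uniform on the $T$ examples $z_i=\{(a,v_a):i\in a\}$. Any two of them have
a common feature. Suppose $m+N\le T/4$, and let $\cB$ be the set of features
$(a,v_a)$ that do not occur in $(X,G)$. Their secrets are still uniform given
$(X,G)$, so every prior learner has $\EE[P(X,G)(\cB)]\le1/V$.

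If both picked examples lie in $Y$, then $W\in\cB$ with probability at least
$1-2(m+N)/T\ge1/2$. By data processing, on average over the secrets,
\[
\EE\,\KL(Q(S)\|P(X,G))\ge\frac{k(k-1)}{2n(n-1)}\log V-\log2 .
\]
Take $T=\lceil e^{\sqrt n}\rceil$ and $V$ large. The complexity term of the oracle
bound is $O(n^{-1/2})$ for all distributions. Yet a prior that sees $n-2$ training
examples and $e^{\sqrt n}/4-n$ ghost examples has an arbitrarily large expected KL
term on some distribution. \hfill$\triangleleft$
\end{example}

The example costs about $e^{K/2}$ ghost examples, while averaging ghost runs
needs about $e^K$ in general. Our main theorem shows that the square root is no
accident.

\begin{theorem}[Upper bounds]\label{upper}
Let $Q$ be $(K,\delta)$-localized and let $\eps\in(0,1)$. Suppose that either
\begin{enumerate}
\item[(a)] $\delta\le\eps/(50n)$ and $N\ge Cn^3K\eps^{-4}e^{\Phi(K,\delta)}$, or
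\item[(b)] $\delta\le\eps/2$ and $N\ge Cn\eps^{-2}e^{K}$.
\end{enumerate}
Then there is a prior learner $P$ such that, for every $\D\in\PM(Z)$,
\[
\EE\,\Delta_{K'}\big(Q(S)\,\|\,P(X,G)\big)\le\eps,
\qquad K'=K+\log(CK/\eps^2).
\]
\end{theorem}

To interpret the exponent, write $\lambda=\log(1/\delta)$. As a function of
$\lambda$, $\Phi$ interpolates linearly between the points
$\big((t-1)K/2,\ K/(2t)\big)$, for $t=1,2,\dots$. In particular,
$\Phi=(K-\lambda)/2$ when $\lambda\le K/2$. In general,
\begin{equation}\label{phibounds}
\frac{K^2}{4(\lambda+K)}\le\Phi(K,\delta)
\le\min\Big\{\frac K2,\frac{K^2}{4\lambda}\Big\}.
\end{equation}
For the left inequality take $t=\lceil2\lambda/K\rceil+1$. For the right one,
bound each term by $K/t-\lambda/t^2$. Hence $O(n^4K\eps^{-4})$ ghost examples
suffice in case (a) as soon as $\lambda\ge K^2/(4\log n)$.

Both exponents are optimal. For the next statement, call a binary classification
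algorithm \emph{accurate} on a family $\fD$ of distributions if, under each
$\D\in\fD$, its output has risk at most $1/8$ with probability at least $3/4$. An
algorithm is \emph{$(1,\delta_p)$-differentially private} if changing one example
changes the probability of any output event from $x$ to at most $ex+\delta_p$.

\begin{theorem}[Lower bounds]\label{lower}
Let $k\ge C$, $1\le K\le k/4$, and $\delta\in(0,1)$. Put $\Lambda=K$ if
$\delta\ge24/k$, and $\Lambda=\Phi(K,\delta)$ otherwise. Suppose that
$N_0=\lfloor ce^\Lambda/n^2\rfloor\ge1$. There is a binary classification problem
on a finite domain, with $\HS$ the set of all classifiers, a family $\fD$, and a
$(K,\delta)$-localized algorithm $Q$ with the following properties. Under each
$\D\in\fD$, the output of $Q$ has zero risk with probability at least $0.99$, but:
\begin{enumerate}
\item[(a)] If $m+N\le N_0$, then every prior learner has
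$\EE\,\Delta_n(Q(S)\|P(X,G))\ge1/2$ for some $\D\in\fD$.
\item[(b)] For priors $P(G)$ learned from $N\le N_0$ ghost examples alone, the same
conclusion holds with $Q$ replaced by any algorithm that is accurate on $\fD$,
whatever its sample size.
\item[(c)] No $(1,\frac1{4N})$-differentially private algorithm with $N\le N_0$
examples is accurate on $\fD$.
\end{enumerate}
\end{theorem}

Part (a) is at complexity $n$, where \eqref{smooth} is already vacuous. In the
worst case, then, a polynomial factor in the number of ghost examples separates a
useless prior from one that matches the localized bound. Part (b) says that
changing the algorithm does not help. The two theorems together give \eqref{law}.

Many localized bounds replace the constant $K$ by a statistic of the sample that
is small only on favorable data. Theorem~\ref{upper} covers these as well.

\begin{corollary}\label{empirical}
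Let $B:Z^n\to[0,\infty]$, with the convention $\Delta_\infty=0$. Suppose that for
every $\D$ there is a map $P_\D$ with
$\EE\,\Delta_{B(S)}(Q(S)\|P_\D(X))\le\delta$. Let $K$ be a positive integer,
$\delta\le\eps/(50nK)$, and $N\ge Cn^3K^5\eps^{-4}e^{\Phi(K,\delta)}$. Then some
prior learner satisfies, for every $\D$,
\[
\EE\Big[\mathbf 1\{B(S)\le K\}\,
\Delta_{B(S)+\log(CK^4/\eps^2)}\big(Q(S)\|P(X,G)\big)\Big]\le\eps .
\]
\end{corollary}

\begin{proof}
For $j\in[K]$, let $Q_j$ agree with $Q$ when $B(S)\le j$ and return a fixed $w_0$
otherwise. Mixing $P_\D$ equally with the point mass at $w_0$ shows that $Q_j$ is
$(j+1,\delta)$-localized. Also $\Phi(j+1,\delta)\le\Phi(K,\delta)+1/2$. Apply
Theorem~\ref{upper}(a) to each $Q_j$ with error $\eps/K$ and the same ghost
sample. Averaging the $K$ priors adds $\log K$ to each complexity. On the sample
$S$, use the guarantee for $j=\max\{1,\lceil B(S)\rceil\}$.
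\end{proof}

\section{FROM ORACLE PRIORS TO DIFFERENTIAL PRIVACY}\label{privacy}

Priors learned from independent ghost samples all cover the same posterior. They
must therefore overlap on good hypotheses, and a hypothesis in the overlap can be
selected privately.

\begin{theorem}\label{private}
Let $m=0$ and let $Q$ be $(K,\delta)$-localized with $\delta\le1/80$. Suppose that
$\Pr[L_\D(W)\le\alpha]\ge3/4$ for all $\D$ in a family $\fD$. Put
$\Lambda=\Phi(K,\delta)$ if $\delta\le1/(2000n)$, and $\Lambda=K$ otherwise. For
all $\gamma,\delta_p\in(0,1)$, there is a $(1,\delta_p)$-differentially private
algorithm that uses at most
\[
C\Big(K+\log\frac1{\delta_p}\Big)
\Big(n^3Ke^{\Lambda}+\frac{K+\log(1/\delta_p)}{\gamma^2}\Big)
\]
examples and, under each $\D\in\fD$, has risk at most $\alpha+\gamma$ with
probability at least $0.9$.
\end{theorem}

By Theorem~\ref{lower}(c), the exponent is optimal in both regimes of
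\eqref{law}. We note two consequences.

First, consider a list-replicable algorithm (Chase et al., 2023; Dixon et al.,
2023). Suppose that, for every $\D\in\PM(Z)$, its output lies in a list of size
$M\ge3$ except with probability $\delta$. The uniform prior on the list shows that
it is $(\log M,\delta)$-localized. If
$\delta\le\min\{e^{-\log^2M},1/(2000n)\}$, then $\Phi\le1/4$ by
\eqref{phibounds}. The private sample complexity is then polynomial in $n$ and
$\log M$.

Second, a bound on mutual information alone allows no such conversion. The
classification version of Example~\ref{example} has $I(W;S)\le2\log T$ for all
distributions, while accurate private learning requires $\Omega(T)$ examples
(Appendix~\ref{sets}).

\section*{REFERENCES}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{1.5pt}
A. Ambroladze, E. Parrado-Hern\'andez, J. Shawe-Taylor (2007). Tighter PAC-Bayes bounds. \emph{NIPS}.\par
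R. Bassily, S. Moran, I. Nachum, J. Shafer, A. Yehudayoff (2018). Learners that use little information. \emph{ALT}.\par
A. Beimel, K. Nissim, U. Stemmer (2013). Private learning and sanitization: pure vs.\ approximate differential privacy. \emph{RANDOM}.\par
D. Boneh, A. Sahai, B. Waters (2006). Fully collusion resistant traitor tracing with short ciphertexts and private keys. \emph{EUROCRYPT}.\par
M. Bun, M. Gaboardi, M. Hopkins, R. Impagliazzo, R. Lei, T. Pitassi, S. Sivakumar, J. Sorrell (2023). Stability is stable. \emph{STOC}. arXiv:2303.12921.\par
M. Bun, R. Livni, S. Moran (2020). An equivalence between private classification and online prediction. \emph{FOCS}.\par
O. Catoni (2007). \emph{PAC-Bayesian Supervised Classification}. IMS.\par
Z. Chase, S. Moran, A. Yehudayoff (2023). Stability and replicability in learning. \emph{FOCS}.\par
S. Chatterjee, P. Diaconis (2018). The sample size required in importance sampling. \emph{Ann.\ Appl.\ Probab.}\par
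B. Chor, A. Fiat, M. Naor (1994). Tracing traitors. \emph{CRYPTO}.\par
R. Cummings, K. Ligett, K. Nissim, A. Roth, Z. S. Wu (2016). Adaptive learning with robust generalization guarantees. \emph{COLT}.\par
P. Dixon, A. Pavan, J. Vander Woude, N. V. Vinodchandran (2023). List and certificate complexities in replicable learning. \emph{NeurIPS}.\par
C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth (2015). Generalization in adaptive data analysis and holdout reuse. \emph{NIPS}.\par
C. Dwork, M. Naor, O. Reingold, G. Rothblum, S. Vadhan (2009). On the complexity of differentially private data release. \emph{STOC}.\par
G. K. Dziugaite, K. Hsu, W. Gharbieh, G. Arpino, D. M. Roy (2021). On the role of data in PAC-Bayes bounds. \emph{AISTATS}. arXiv:2006.10929.\par
G. K. Dziugaite, D. M. Roy (2018). Data-dependent PAC-Bayes priors via differential privacy. \emph{NeurIPS}.\par
K. Fan (1953). Minimax theorems. \emph{PNAS}.\par
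B. Ghazi, R. Kumar, P. Manurangsi (2020). Differentially private clustering: tight approximation ratios. \emph{NeurIPS}.\par
B. Ghazi, R. Kumar, P. Manurangsi (2021). User-level differentially private learning via correlated sampling. \emph{NeurIPS}.\par
M. G\"o\"os, T. Pitassi, T. Watson (2017). Query-to-communication lifting for BPP. \emph{FOCS}.\par
M. Haghifam, J. Negrea, A. Khisti, D. M. Roy, G. K. Dziugaite (2020). Sharpened generalization bounds based on conditional mutual information and an application to noisy, iterative algorithms. \emph{NeurIPS}.\par
T. S. Han, S. Verd\'u (1993). Approximation theory of output statistics. \emph{IEEE Trans.\ Inf.\ Theory}.\par
M. Hopkins, S. Moran (2025). The role of randomness in stability. arXiv:2502.08007.\par
J. Langford, A. Blum (2003). Microchoice bounds and self bounding learning algorithms. \emph{Machine Learning}.\par
G. Lever, F. Laviolette, J. Shawe-Taylor (2010). Distribution-dependent PAC-Bayes priors. \emph{ALT}.\par
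R. Livni, S. Moran (2020). A limitation of the PAC-Bayes framework. \emph{NeurIPS}.\par
D. McAllester (1999). Some PAC-Bayesian theorems. \emph{Machine Learning}.\par
D. McAllester (2013). A PAC-Bayesian tutorial with a dropout bound. arXiv:1307.2118.\par
S. Moran, H. Schefler, J. Shafer (2023). The Bayesian stability zoo. \emph{NeurIPS}. arXiv:2310.18428.\par
E. Mossel, J. Niles-Weed, N. Sun, I. Zadik (2022). A second moment proof of the spread lemma. Preprint.\par
O. Rivasplata, E. Parrado-Hern\'andez, J. Shawe-Taylor, S. Sun, C. Szepesv\'ari (2018). PAC-Bayes bounds for stable algorithms with instance-dependent priors. \emph{NeurIPS}.\par
T. Steinke, L. Zakynthinou (2020). Reasoning about generalization via conditional mutual information. \emph{COLT}.\par
}

\appendix

\section{Proof of Theorem~\ref{upper}}\label{app:upper}

\begin{proof}[Sketch of part (a)]
By the minimax theorem, we may treat the data distribution as random and use the
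Bayes predictive prior. Given the output, we split $Y$ into a \emph{core} of $t$
examples and a remainder that can be replaced by ghost examples. If the ghost
sample has size about $n^2R$, each core example accounts for $\log R$ nats of the
complexity.

Next we draw $M\approx e^K/R^t$ distributions from the posterior given the ghost
sample, and mix them into its empirical distribution. If the predictive prior
fails, these $M$ distributions lead to essentially different outputs, too many
for one prior to cover at complexity $K$. In a sample from the mixture, $t$ core
examples come from a common component with probability $M^{-(t-1)}$, up to powers
of $n$. Localization on the mixture thus forces $M^{-(t-1)}\lesssim\delta$. For
$t\ge2$ this is impossible when $R\gg e^\Phi$. For $t\le1$ it is impossible when
$\delta\ll1/n$.
\end{proof}

We now give the full argument. Densities are taken with respect to
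$\nu=\sum_{s\in Z^n}Q(s)$. Let $q(w|s)\in[0,1]$ be the density of $Q(s)$. For
$\theta\in\PM(Z)$, let $p_\theta(w|x)=\sum_y\theta^k(y)q(w|x,y)$ be the oracle
density. Let $r_\theta(w|x)$ be the density of the absolutely continuous part of
the prior $P_\theta(x)$ from Definition~\ref{localized}. We will twice use the
inequality
\begin{equation}\label{split}
1\le(1-u)_++u .
\end{equation}

\begin{lemma}\label{window}
Let $S\sim\theta^n$ and $f=q(W|S)/p_\theta(W|X)$. For $\eta>0$, we have
$\Pr[f<\eta]\le\eta$ and $\Pr[f>e^K/\eta]\le\delta+\eta$.
\end{lemma}

\begin{proof}
The first probability is at most $\eta\,\EE\int p_\theta(w|X)\,d\nu=\eta$. For the
second, use \eqref{split} with $u=e^Kr_\theta(W|X)/q(W|S)$. Localization gives
$\EE(1-u)_+\le\delta$. When $f>e^K/\eta$, we have
$u\le\eta\,r_\theta(W|X)/p_\theta(W|X)$, which has expectation at most $\eta$.
\end{proof}

\subsection{Reduction to a Bayesian problem}
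Set
\begin{gather*}
\eta=\eps/50,\qquad \tau=\lfloor K+2\log(1/\eta)\rfloor+1,\qquad
\kappa=\eta/(e\tau),\\
b=\tau e^K/\eta,\qquad R_0=4n\tau\eta^{-3/2},\qquad R=R_0e^{\Phi(K,\delta)} .
\end{gather*}
Since $\tau\le4K\eta^{-1/2}$, a large enough $C$ ensures that
\begin{equation}\label{params}
N\ge n^2R/\eta^2\qquad\text{and}\qquad e^{K'}\ge eb .
\end{equation}

Consider the prior learners whose values have densities in $[0,1]$. They form a
convex, weakly compact subset of a finite power of $L^2(\nu)$. Let $\pi$ be a
finitely supported distribution on $\PM(Z)$. Draw $\theta\sim\pi$, and then draw
$S$ and $G$ from $\theta$. The quantity $\EE\,\Delta_{K'}(Q(S)\|P(X,G))$ is affine
in $\pi$. In $P$ it is convex and norm continuous, hence weakly lower
semicontinuous. Under these conditions $\min_P\sup_\pi=\sup_\pi\min_P$ (Fan,
1953). It therefore suffices to find a good prior learner for each $\pi$.

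Fix $\pi$. Let $\Gamma$ be the empirical distribution of $(X,G)$. It is a
sufficient statistic, so the posterior of $\theta$ given $(X,G)$ can be written
$\pi_\Gamma$. We use the prior with density
\[
\bar p(w)=\sum_{\theta'}\pi_\Gamma(\theta')\,p_{\theta'}(w|X).
\]
By \eqref{sandwich} and \eqref{params}, it is enough to prove that
\begin{equation}\label{goal}
\Pr[q(W|S)>eb\,\bar p(W)]\le\eps .
\end{equation}

\subsection{Replacing everything outside a core}
Let $I=\{m+1,\dots,n\}$ index $Y$. For a set $A$ of indices, $\theta^A$ denotes the
product measure on $Z^A$.

\begin{lemma}\label{replace}
On an extension of the probability space, there are an event $\cE$ with
$\Pr(\cE^c)\le\delta+4\eta$ and, on $\cE$, a random set $A\subseteq I$ and a sample
$S'=(X,Y')$, such that:
\begin{enumerate}
\item[(i)] $q(W|S')\ge q(W|S)/e$ and $q(W|S')\ge\kappa R^{|A|}p_\theta(W|X)$;
\item[(ii)] $\kappa R^{|A|}\le b$ and $|A|\le\tau$;
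\item[(iii)] for every fixed $A_0\subseteq I$ and every measurable $\phi\ge0$,
\[
\EE\big[\mathbf 1_{\cE\cap\{A=A_0\}}\,\phi(\theta,\Gamma,S',W)\big]
\le2\,\EE\sum_{s\in Z^n}\big(\theta^{A_0}\otimes\Gamma^{[n]\setminus A_0}\big)(s)
\int\phi(\theta,\Gamma,s,w)\,Q(s)(dw).
\]
\end{enumerate}
\end{lemma}

The first step of the proof is the density-restoring partition of G\"o\"os et al.\
(2017). The second is a planting argument of the kind used by Mossel et al.\
(2022) for spread measures.

\begin{proof}
\emph{Step 1: cells.} Condition on $(\theta,X,W)$. The conditional law of $Y$ is
$\mu(y)=\theta^I(y)f(y)$, where $f(y)=q(W|X,y)/p_\theta(W|X)$. Divide the points
of its support with $\eta\le f(y)\le e^K/\eta$ into $\tau$ bins, so that $f$ varies
by a factor of at most $e$ within each bin.

For each bin, let $\cR$ initially be the whole bin. While $\mu(\cR)\ge\eta/\tau$,
choose $A\subseteq I$ and $a\in Z^A$ with $\theta^A(a)>0$ such that
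\begin{equation}\label{greedy}
\mu(\cR\cap\{y_A=a\})\ge R^{|A|}\theta^A(a)\,\mu(\cR),
\end{equation}
with $|A|$ as large as possible. The empty set always qualifies. Call
$\cC=\cR\cap\{y_A=a\}$ a \emph{cell} with \emph{core} $A$, and remove it from
$\cR$. The procedure ends because $Z$ is finite. With ties broken in a fixed
order, it is measurable in $W$. The leftover sets have total mass at most $\eta$.
By Lemma~\ref{window}, $Y$ lies in a cell except with unconditional probability
$\delta+3\eta$.

The maximality of $A$ implies that
\begin{equation}\label{spread}
\mu(y_J=z\mid\cC)\le R^{|J|}\theta^J(z)
\qquad\text{for all }J\subseteq I\setminus A\text{ and }z\in Z^J .
\end{equation}
Moreover $\mu(\cC)\le\theta^A(a)\max_\cC f$, so \eqref{greedy} gives
$\max_\cC f\ge R^{|A|}\eta/\tau$. Hence
$\kappa R^{|A|}\le f\le e^K/\eta\le b$ throughout $\cC$. As $R\ge e^2$, it follows
that $2|A|\le K+2\log(1/\eta)+1+\log\tau\le2\tau$. Thus (i) and (ii) hold whenever
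$Y'$ lies in the same cell as $Y$.

\emph{Step 2: planting.} Condition also on the cell $\cC$ that contains $Y$. The
conditional law of $G$ is still $\theta^N$. Define a \emph{planted} pair
$(Y',G^+)$ as follows. Draw $Y'\sim\mu(\cdot\mid\cC)$ and a uniform injection
$\iota:I\setminus A\to[N]$. Put $Y'_i$ at position $\iota(i)$ of $G^+$, and fill
the other positions independently from $\theta$.

Let $g$ be the density of $Y'_{I\setminus A}$ with respect to
$\theta^{I\setminus A}$. Then $G^+$ has density $U(z)=\EE_\iota\,g(z_\iota)$ with
respect to $\theta^N$. Suppose the images of two injections $\iota,\iota'$ share
$j$ positions. Given the entries of $G$ at these positions, $g(G_\iota)$ and
$g(G_{\iota'})$ are independent, and the first has mean at most $R^j$ by
\eqref{spread}. So $\EE[g(G_\iota)g(G_{\iota'})]\le R^j$. For independent uniform
injections, this yields
\[
\EE\,U(G)^2\le\EE R^j
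=\sum_{J\subseteq I\setminus A}(R-1)^{|J|}\,
\Pr[\iota'(J)\subseteq\operatorname{im}\iota]
\le(1+Rn/N)^n\le e^{\eta^2}.
\]
The total variation distance between $G^+$ and $G$ is therefore at most
$\frac12(e^{\eta^2}-1)^{1/2}\le\eta$. Generate $G^+$ from $G$ by a maximal
coupling, and then generate $Y'$ so that $(Y',G^+)$ has the planted law. Let $\cE$
be the event that $Y$ lies in a cell and $G^+=G$. Then
$\Pr(\cE^c)\le\delta+4\eta$.

\emph{Step 3: domination.} Resampling $Y$ within its cell does not change its
joint law with $(\theta,X,W)$. Hence the law of $(\theta,S',W,G^+)$, restricted to
$\{A=A_0\}$, is bounded by its law in the following experiment. Draw
$\theta\sim\pi$, $S'=(X,Y')\sim\theta^n$, and $W\sim Q(S')$, and form $G^+$ by
planting $Y'_{I\setminus A_0}$.

In this experiment, $(X,G^+)\sim\theta^{m+N}$. So $\theta$ and the empirical
distribution of $(X,G^+)$ have the same joint law as $(\theta,\Gamma)$. Given these
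two, $S'_{A_0}\sim\theta^{A_0}$ and, independently, $S'_{[n]\setminus A_0}$ is drawn
without replacement from the $m+N$ points. Since $N\ge n^2$, at most $n$ draws with
replacement have distinct positions with probability at least $1/2$. The law
without replacement is thus at most twice the law with replacement. As $G^+=G$ on
$\cE$, this proves (iii).
\end{proof}

\subsection{Applying localization to a mixture}
For $0\le t\le\tau$, let
\[
F_t=\cE\cap\{|A|=t\}\cap\{q(W|S)>eb\,\bar p(W)\}.
\]
Fix $t$ with $\Pr(F_t)>0$, and put $M=\lceil b/(\kappa R^t)\rceil$. By (ii),
$M\le2b/(\kappa R^t)$. Let $\theta_1=\theta$. Conditionally on all the variables
defined so far, draw $\theta_2,\dots,\theta_M$ independently from $\pi_\Gamma$.
Define
\[
\tilde p(w)=\frac1M\sum_{j=1}^Mp_{\theta_j}(w|X),\qquad
\D'=\Big(1-\frac tn\Big)\Gamma+\frac t{nM}\sum_{j=1}^M\theta_j .
\]
Given $(X,G)$, the distributions $\theta_1,\dots,\theta_M$ are i.i.d. Both
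$\tilde p$ and $\D'$ depend on them only through their multiset $\Theta$.

Let $F'_t$ be the part of $F_t$ on which
$\frac1M\sum_{j\ge2}p_{\theta_j}(W|X)\le2\bar p(W)$. Markov's inequality, applied
to $\theta_2,\dots,\theta_M$ alone, gives $\Pr(F_t)\le2\Pr(F'_t)$. On $F'_t$,
property (i) gives
\begin{equation}\label{small}
\tilde p(W)\le\Big(\frac1{M\kappa R^t}+\frac2b\Big)q(W|S')\le\frac3b\,q(W|S').
\end{equation}
Now use \eqref{split} with $u=e^Kr_{\D'}(W|X)/q(W|S')$:
\begin{equation}\label{twoterms}
\Pr(F'_t)\le\EE[\mathbf 1_{F'_t}\,u]
+\underbrace{\EE[\mathbf 1_{\cE\cap\{|A|=t\}}(1-u)_+]}_{=:\ \omega_t}.
\end{equation}

\emph{The first term.} Given $(X,G,\Theta)$, the true distribution $\theta$ is
uniform on $\Theta$. So $W$ has conditional density $\tilde p$, while
$r_{\D'}(\cdot|X)$ is fixed. By \eqref{small},
\[
\EE[\mathbf 1_{F'_t}\,u]\le\frac{3e^K}b\,\EE\frac{r_{\D'}(W|X)}{\tilde p(W)}
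\le\frac{3\eta}\tau .
\]

\emph{The second term.} Apply (iii) with $\phi$ equal to
$(1-e^Kr_{\D'}(w|s_{[m]})/q(w|s))_+$, averaged over $\theta_2,\dots,\theta_M$. Sum
over $A_0$, and use the exchangeability of $\theta_1,\dots,\theta_M$ given
$\Gamma$. This gives
\[
\omega_t\le2\,\EE\sum_s\psi(s)\,\Delta_K\big(Q(s)\|P_{\D'}(s_{[m]})\big),
\qquad
\psi=\sum_{A_0\subseteq I,\,|A_0|=t}\ \frac1M\sum_{j=1}^M
\theta_j^{A_0}\otimes\Gamma^{[n]\setminus A_0}.
\]
If $t=0$, then $\psi=(\D')^n$. If $t\ge1$, expand the product $(\D')^n$ and keep
only the terms in which $t$ coordinates use the same component $\theta_j$ and the
others use $\Gamma$. Since $(1-t/n)^{n-t}\ge e^{-t}$, we get
\[
(\D')^n\ge e^{-t}\Big(\frac t{nM}\Big)^tM\,\psi .
\]
Localization, applied to each value of $\D'$, now gives $\omega_0\le2\delta$ and
\[
\omega_t\le2(en/t)^tM^{t-1}\delta\qquad(t\ge1).
\]
In particular, $\omega_0+\omega_1\le8n\delta$.

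For $t\ge2$, the definition of $\Phi$ says that
$e^{K(t-1)}\delta\le e^{\Phi t(t-1)}$. We also have
$M\le2e\tau^2\eta^{-2}e^KR^{-t}$ and $(en/t)^t\le(en/2)^{2(t-1)}$. Therefore
\[
\omega_t\le2\Big(\frac{e^3n^2\tau^2}{2\eta^2R_0^t}\Big)^{t-1}\le2\eta^{t-1},
\]
where the last step uses $R_0^t\ge R_0^2=16n^2\tau^2\eta^{-3}$.

Finally, sum \eqref{twoterms} over the at most $2\tau$ values of $t$. The
probability in \eqref{goal} is at most
\[
\delta+4\eta+2(6\eta+8n\delta+4\eta)\le24\eta+17n\delta\le\eps .
\]
This proves part (a). \qed

\subsection{Part (b)}
This is the usual soft-covering argument. Here let $\eta=\eps/6$, $b=e^K/\eta$,
and $M=\lceil4b/\eta\rceil$. Take disjoint blocks $Y^{(1)},\dots,Y^{(M)}$ of length
$k$ from $G$, and use the prior $\hat p(w)=\frac1M\sum_jq(w|X,Y^{(j)})$.

Condition on $(X,W)$ and let $f(y)=q(W|X,y)/p_\D(W|X)$. Put
\[
v=\Pr[f(Y)\le b\mid X,W],\qquad
\hat v=\frac1M\sum_jf(Y^{(j)})\mathbf 1\{f(Y^{(j)})\le b\}.
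\]
Then $\hat v$ is conditionally independent of $Y$, with mean $v$ and variance at
most $bv/M$. Chebyshev's inequality gives
$\Pr[f(Y)\le b,\ \hat v<v/2]\le4b/M\le\eta$. Also
$\Pr[f(Y)\le b,\ v<\eta]\le\eta$, and $\Pr[f(Y)>b]\le\delta+\eta$ by
Lemma~\ref{window}. Outside these three events,
\[
q(W|S)/\hat p(W)\le f(Y)/\hat v\le2b/\eta\le e^{K'}.
\]
Their total probability is at most $\delta+3\eta\le\eps$, and \eqref{sandwich}
completes the proof. \qed

\section{Proof of Theorem~\ref{lower}}\label{app:lower}

Both lower bounds use one classification problem, with two ways of hiding its
relevant features.

\subsection{A classification problem with hidden keys}
Let $\cU$ be a finite universe, and fix a family of subsets of $\cU$, called
\emph{hints}. A \emph{key system} with parameters $(d,V,\rho)$ has two ingredients.
\begin{itemize}
\item A random vector $\bu=(u_1,\dots,u_d)$ of distinct elements of $\cU$, called
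keys. Given the other keys, each $u_j$ is uniform on a set of size at least $V$.
\item A distribution of sets $\Sigma\subseteq[d]$, not depending on $\bu$, such that
$\Pr[j\in\Sigma]\le\rho$ for all $j$ and $\{u_j:j\in\Sigma\}$ is always a hint.
\end{itemize}
An input is either a hint or a vector $\xi\in\{\pm1\}^\cU$. The distribution
$\D_\bu$ is defined as follows. With probability $1/2$, the input is
$\{u_j:j\in\Sigma\}$ for a fresh $\Sigma$, and the label is $+1$. Otherwise the
label $\sigma$ is a uniform sign, $\xi_{u_j}=\sigma$ for all $j$, and the other
coordinates of $\xi$ are independent uniform signs. Let $\fD=\{\D_\bu\}$.

Let $h_u$ be the classifier that predicts $+1$ on hints and $\xi_u$ on vectors. It
has zero risk when $u$ is a key. The next lemma ties \emph{every} good classifier
to a key. It uses the hybrid argument of traitor tracing (Chor et al., 1994; Boneh
et al., 2006), whose connection to privacy is due to Dwork et al.\ (2009).

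\begin{lemma}\label{trace}
To each $\bu$ and each $h$ with $L_{\D_\bu}(h)\le1/8$ we can assign an index
$j(h,\bu)\in[d]$ with the following property. For $G\sim\D_\bu^N$, let $\cB$ be the
set of such $h$ whose key $u_{j(h,\bu)}$ occurs in no hint of $G$. Then, on average
over $\bu$ and $G$, every map $P:Z^N\to\PM(\HS)$ satisfies
$\EE[P(G)(\cB)]\le2^{N+2}d^3/V$.
\end{lemma}

\begin{proof}
Let $\xi^{(j)}$ equal a uniform sign $\sigma$ at $u_1,\dots,u_j$, and be
independent and uniform elsewhere. Put $c_j=\EE[\sigma h(\xi^{(j)})]$. Then
$c_0=0$, and risk at most $1/8$ implies $c_d\ge1/2$. Let $j(h,\bu)$ be the first
$j$ with $c_j-c_{j-1}\ge1/(2d)$.

Forcing coordinate $u$ to equal $\sigma$ multiplies the density by
$1+\sigma\xi_u$. Therefore
\[
c_j-c_{j-1}=\EE\big[h(\xi^{(j-1)})\,\xi^{(j-1)}_{u_j}\big].
\]
Fix $j$ and all keys other than $u_j$. The variables $\xi^{(j-1)}_u$ with
$u\notin\{u_1,\dots,u_{j-1}\}$ are orthonormal. By Bessel's inequality, for any
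fixed $h$, at most $4d^2$ values of $u_j$ give $c_j-c_{j-1}\ge1/(2d)$. These values
have probability at most $4d^2/V$.

Remove from $\D_\bu$ the hints that contain $u_j$. What remains is at most twice a
subprobability measure that does not depend on $u_j$, namely the one obtained by
making coordinate $u_j$ uniform. Hence the classifiers in $\cB$ with index $j$ have
expected $P(G)$-mass at most $2^N\cdot4d^2/V$. Sum over $j$.
\end{proof}

Let $n_0=\lfloor k/4\rfloor$. Our algorithms ignore $X$ and use only the first
$n_0$ hints in $Y$. If there are fewer, they return a fixed classifier $h_0$. Under
$\D_\bu$ this has probability at most $e^{-k/8}\le0.01$. Under any $\D$,
conditionally on there being enough hints, these $n_0$ hints are i.i.d. To prove
localization, it thus suffices to find, for each distribution of hints, a list of
at most $e^K$ classifiers that includes $h_0$ and contains the output except with
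probability $\delta$. The prior is uniform on this list.

Below we construct such algorithms. Under $\D_\bu$, whenever there are enough
hints, they return $h_u$ for a key $u$. The key systems satisfy
\begin{equation}\label{needs}
N_0\rho\le0.01,\qquad \zeta:=2^{N_0+2}d^3/V\le0.01\,e^{-n}.
\end{equation}
We first check that this proves the theorem.

For (b), $W$ is independent of $G$ given $\bu$. So
$\Pr[W\in\cB]\ge3/4-N\rho$, and
\[
\EE\,\Delta_n\ge\Pr[W\in\cB]-e^n\,\EE[P(G)(\cB)]\ge0.73
\]
on average over $\bu$. For (a), apply the same argument with $(X,G)$ in place of
$G$. This is allowed because $Q$ ignores $X$.

For (c), let $W$ be the output of the private algorithm on $G$. By
Lemma~\ref{trace}, $\Pr[W\in\cB]\le\zeta$. Fix $\bu$ and $i\in[N]$. Consider the
event that $W$ has risk at most $1/8$ and $G_i$ is a hint containing
$u_{j(W,\bu)}$. If the algorithm received an independent copy in place of $G_i$,
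this event would have probability at most $\rho$. By privacy, its actual
probability is at most $e\rho+1/(4N)$. So, on average over $\bu$, the risk of $W$
is at most $1/8$ with probability at most $\zeta+eN\rho+1/4<3/4$.

\subsection{The exponent $\Phi$: features shared by $t$ examples}\label{sets}
Let $t$ attain the maximum defining $\Phi=\Phi(K,\delta)$. Since $N_0\ge1$, we have
$e^\Phi\ge1/c$, and so $t\le K/\Phi\le k/4$. Thus $t\le n_0$. Put
\[
T=\Big\lfloor\frac{(t-1)e^\Phi}{2e}\Big\rfloor,\qquad
s=\binom{T-1}{t-1}\le\Big(\frac{eT}{t-1}\Big)^{t-1}\le(e^\Phi/2)^{t-1}.
\]
Let $\cU=\binom{[T]}t\times[V]$, and let the hints be all subsets of size at most
$s$. There is one key $(a,v_a)$ for each $a\in\binom{[T]}t$, where the $v_a$ are
independent and uniform on $[V]$. The set $\Sigma$ consists of all $a$ that contain
a uniformly random $i\in[T]$. Then $\rho=t/T\le8e\cdot e^{-\Phi}$, and
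\eqref{needs} holds for small $c$ and large $V$.

The algorithm returns $h_u$ for the first feature $u$ common to the first $t$
hints, and returns $h_0$ if there is none. Under $\D_\bu$ there is always a common
feature, because any $t$ draws from $[T]$ lie in some set $a$. Every common feature
is a key.

For an arbitrary distribution of hints, let $\rho_u$ be the probability that a
hint contains $u$. Then $\sum_u\rho_u\le s$. List $h_0$ and all $h_u$ with
$\rho_u\ge2se^{-K}$. The list has size at most $1+e^K/2\le e^K$. The output is
missing from it with probability at most
\[
\sum_{u:\,\rho_u<2se^{-K}}\rho_u^t\le s\,(2se^{-K})^{t-1}
\le e^{\Phi t(t-1)-K(t-1)}=\delta .
\]
This proves the theorem when $\Lambda=\Phi$.

For $t=2$ and any $T$, we have $s=T-1$, and the calculation \eqref{moment} gives
$I(W;S)\le2\log T$ for every $\D$. Also, \eqref{needs} holds with
$N_0=\lfloor T/200\rfloor$ and large $V$. This is the separation stated in
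Section~\ref{privacy}.

\subsection{The exponent $K$: cliques in a random graph}
Suppose $\delta\ge24/k$, so that $\delta\ge3/n_0$. Put
$T=\lfloor e^K/(201n_0)\rfloor$ and $a=200T$. By taking $c$ small, we can make
$T/(nN_0)$ larger than any given constant. We claim that there is a graph on a set
$\cU$ of $4^T$ vertices with two properties.
\begin{enumerate}
\item[(G1)] Any $T-1$ vertices have at least $2^T$ common neighbors.
\item[(G2)] For every distribution on $\cU$ whose atoms are at most $1/a$, two
independent draws are equal or adjacent with probability at most $3/4$.
\end{enumerate}
Include each edge independently with probability $1/2$. By a Chernoff bound and a
union bound, (G1) fails with probability at most $4^{T^2}\exp(-2^T/12)$.

A distribution as in (G2) is a mixture of uniform distributions on sets of size
$a$. It therefore suffices to consider a pair $A,B$ of such sets. At most
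$a\le a^2/8$ pairs in $A\times B$ are equal. Each edge accounts for at most two
pairs, so by Hoeffding's inequality, more than $5a^2/8$ pairs are adjacent with
probability at most $e^{-a^2/64}$. Hence (G2) fails with probability at most
$4^{2Ta}e^{-a^2/64}$. Both failure probabilities tend to zero with $T$, which
proves the claim.

Let the hints be single vertices, let $\bu$ be a uniformly random ordered clique
of size $T$, and let $\Sigma$ be a uniformly random singleton. By (G1), such
cliques exist, and this is a key system with parameters $(T,2^T,1/T)$. It
satisfies \eqref{needs}. If the $n_0$ hints are pairwise equal or adjacent, the
algorithm returns $h_u$ for a uniformly random one of them. Otherwise it returns
$h_0$. Under $\D_\bu$ the test always passes.

For an arbitrary distribution of hints, call a vertex \emph{light} if its mass is
below $1/(an_0)$. List $h_0$ and all $h_u$ for which $u$ is not light. The list has
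size at most $1+an_0\le e^K$. If the light vertices have total mass at most
$1/n_0$, a light vertex is returned with probability at most $1/n_0$.

Otherwise, the distribution conditioned on the light vertices has atoms at most
$1/a$. Suppose that exactly $j$ hints are light. By (G2), applied to disjoint pairs
of them, the test passes with probability at most $(3/4)^{\lfloor j/2\rfloor}$. A
light vertex is thus returned with probability at most
\[
\max_j\frac j{n_0}\Big(\frac34\Big)^{\lfloor j/2\rfloor}\le\frac3{n_0}\le\delta .
\]
This proves the theorem when $\Lambda=K$. \qed

\section{Proof of Theorem~\ref{private}}\label{app:privacy}

We combine Theorem~\ref{upper} with two known devices: correlated sampling (Ghazi
et al., 2021) and private selection from short lists (Beimel et al., 2013; Ghazi
et al., 2020).

Apply Theorem~\ref{upper} with $\eps=1/40$. It gives a prior learner that uses
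$N\le Cn^3Ke^\Lambda$ examples and has densities $p(w|G)\in[0,1]$ with respect to
$\nu$. Put
\[
M=16e^{K'},\quad \Omega=12M/\delta_p,\quad
B=\lceil12\log(100\Omega)\rceil+200,\quad
n_v=\lceil2\gamma^{-2}\log(400MB)\rceil .
\]

\emph{The algorithm.} Independently of the data, draw a Poisson process on
$\HS\times[0,1]$ with intensity $M\nu\otimes\mathrm{Leb}$. Split the data into $B$
blocks, each consisting of a sample $G_i$ of size $N$ and a validation sample of
size $n_v$. The total number of examples is as claimed.

Block $i$ lists the points $(w,x)$ of the process with $x\le p(w|G_i)$. If there
are more than $2M$ of them, it empties its list. It then deletes the points whose
validation loss exceeds $\alpha+\gamma/2$. A point that appears in $j\ge1$ final
lists receives weight $e^{j/4}$, and a dummy output receives weight $\Omega$. The
algorithm samples in proportion to these weights and returns the corresponding
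hypothesis.

\emph{Privacy.} Fix the Poisson process. Changing one example changes one list. In
either dataset, the points that have weight zero in the other have total weight at
most $2Me^{1/4}\le3M$. All other weights change by a factor of at most $e^{1/4}$.
Since $\Omega\ge12M$, the total weight changes by a factor of at most
$e^{1/4}+1/4\le e^{1/2}$. The probability of an event therefore changes from $x$ to
at most $e^{3/4}x+3M/\Omega\le ex+\delta_p$.

\emph{Accuracy.} Fix $\D\in\fD$. Let $\operatorname{med}(w)$ be the largest $x$
with $\Pr[p(w|G)\ge x]\ge1/2$. By \eqref{sandwich},
$\Pr[q(W|S)>2e^{K'}p(W|G)]\le1/20$. Since $G$ is independent of $(S,W)$, it follows
that $\Pr[q(W|S)>2e^{K'}\operatorname{med}(W)]\le1/10$. Therefore
\[
\tfrac12\le\Pr\big[L_\D(W)\le\alpha,\ q(W|S)\le2e^{K'}\operatorname{med}(W)\big]
\le2e^{K'}\int_{\{L_\D\le\alpha\}}\operatorname{med}\,d\nu .
\]
So, with probability at least $1-e^{-4}$, the process has a point $(w^*,x^*)$ with
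$L_\D(w^*)\le\alpha$ and $x^*\le\operatorname{med}(w^*)$.

The initial size of a list is Poisson with mean $M$, so it exceeds $2M$ with
probability at most $e^{-M/3}\le0.001$. By Markov's inequality, with probability at
least $0.98$ over the process, the conditional probability that a given list is
emptied is at most $0.05$. Given a process with both properties, the blocks list
$(w^*,x^*)$ before validation independently, each with probability at least
$0.45$. By Hoeffding's inequality, at least $B/3$ of them do so, except with
probability $0.01$.

Hoeffding's inequality also shows that, except with probability $0.01$, all of the
at most $2MB$ validation losses are within $\gamma/2$ of their means. In that case
$(w^*,x^*)$ is never deleted, and every remaining hypothesis has risk at most
$\alpha+\gamma$. The dummy is then chosen with probability at most
$\Omega e^{-B/12}\le0.01$. The total failure probability is below $0.1$. \qed

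\section{Frequently Asked Questions}\label{faq}

\noindent\textbf{Why did a single ghost run work for Dziugaite et al.\ (2021)?}
They compete with the best Gaussian prior of fixed covariance, which requires only
an estimate of a mean. We compete with arbitrary priors. Gaussian posteriors alone
do not remove the difficulty. If the outputs in Example~\ref{example} are embedded
as well-separated points and Gaussian noise is added, the oracle KL term does not
increase. The lower bound survives up to a constant factor, because the feature
can be decoded.

\medskip\noindent\textbf{Don't exchangeable priors match the oracle with only $n$
ghost examples?}
In expectation, and up to constants in the risk bound, they do (Catoni, 2007;
Steinke and Zakynthinou, 2020; Haghifam et al., 2020). Such a prior sees the
examples on which the risk is estimated, shuffled among the ghost examples, and it
requires a different PAC-Bayes inequality. Theorem~\ref{lower} shows that this
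access to the training data can be worth exponentially many independent examples.

\medskip\noindent\textbf{Is it restrictive to assume localization for every
distribution?}
A bound that is to be reported without knowledge of $\D$ has to be valid for every
$\D$. It need not be small for every $\D$, and Corollary~\ref{empirical} allows it
to be infinite on unfavorable samples. If localization is known only for the true
distribution, the proof of Theorem~\ref{upper}(b) still applies to that
distribution.

\medskip\noindent\textbf{What remains open?}
We have not optimized the polynomial factors, or located the jump within the
window $\delta=\Theta(1/n)$. The prior in Theorem~\ref{upper}(a) comes from a
minimax argument, and we make no claim about the cost of computing it. Finally,
\eqref{law} is sharp for Definition~\ref{localized}. For a general randomized
posterior, a bound on the KL term alone gives weaker control of $\Delta_K$, and we
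do not determine the exact exponent under that hypothesis.

\end{document}
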